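# Two-sample Testing Using Unsupervised Features: Exact Power and Limits in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Fisher discriminant test of Kirchler et al. (2020) applies Hotelling's statistic to $k$ principal components of the pooled test sample. We determine its power, and how far label-free features can improve it, for two equally likely Gaussian populations with a common covariance. We assume $N$ observations in dimension $d$, with $k\to\infty$ and $k\le d$. For white noise, means at distance $2\sqrt\Delta$ and $k=o(N)$, the power at level $\alpha$ is
$$\Phi\Big(\Delta\sqrt{k/2}\,\big(N/d+2\sqrt{N/d}\big)-z_\alpha\Big)+o(1),$$
whatever the ratio $d/N$. Our main result is a matching bound for every covariance: no unsupervised representation with $k$ outputs, linear or not, gives the test higher asymptotic worst-case power at the same Mahalanobis distance. The bound allows pretraining on $o(d/\Delta^2)$ further unlabelled observations. For white noise and $d\gg N$, the recommended choice $k=\sqrt{N/2}$ needs $N\sim N_0^{4/3}/2$ observations to match an unreduced mean test with $N_0$ observations. The best fixed proportion of components is one half, which needs $N\sim(3\pi/8)N_0$.

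## 1 INTRODUCTION

A two-sample test decides whether two groups of observations share a distribution. In imaging and genomics the dimension often exceeds the sample size, so the data are commonly compressed before they are tested. If the compression ignores the group labels, it can be fitted on the test sample itself, and no observations have to be held out.

Kirchler et al. (2020) use label-free compression in two places. Some of their feature maps are autoencoders, for which they give no power guarantee. In addition, their Deep Fisher Discriminant Analysis (DFDA) test projects a hidden layer onto about $\sqrt{N/2}$ principal components of the pooled sample. They show that in fixed dimension this preserves the limiting null distribution, and they choose the number of components empirically.

This leaves open what the reduction costs in power, and whether a better unsupervised learner could recover the loss. Both questions are delicate because the features and the statistic are computed from the same observations.

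In this work, we answer them in the Gaussian location model with a growing number $k\le d$ of features.

- For white noise, we find the asymptotic power of DFDA after pooled principal component analysis (PCA), for any $d/N$ and any $k/N$ bounded away from one (Theorem 3.1). When $d\gg N$, the leading term comes entirely from fitting the PCA on the test sample.
- For $k=o(N)$ and any covariance, no unsupervised learner gives DFDA a higher asymptotic worst-case power, even with $o(d/\Delta^2)$ auxiliary unlabelled observations (Theorem 3.2). The learner's architecture, objective and running time are unrestricted.
- When also $k=o(d)$, the order $d/\Delta^2$ is where auxiliary data become useful (Theorem 3.3).

The first two results follow from one description of the hidden labels given the unlabelled data.

## 2 PROBLEM STATEMENT & NOTATION

Let $p=\mathcal N(\mu_0+\mu,\Sigma)$ and $q=\mathcal N(\mu_0-\mu,\Sigma)$ on $\mathbb R^d$, with $\Sigma$ invertible. These may model raw data or a fixed hidden layer. We test $\mu=0$ against $\mu^\top\Sigma^{-1}\mu\ge\Delta$, where $\Delta>0$.

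The test sample consists of $N$ independent pairs $(Z_i,t_i)$. The label $t_i$ is a fair sign, and $Z_i$ has law $p$ if $t_i=1$ and law $q$ otherwise. The group sizes are $n$ and $m$. An independent auxiliary sample of size $N'\ge0$ comes from the same model, with its labels hidden. The observations form the rows of matrices $Z$ and $Z'$.

The level $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Everything else may depend on $N\to\infty$. **Throughout, we assume**
$$k\to\infty,\qquad k\le d,\qquad \limsup k/N<1. \tag{1}$$

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A symmetric matrix is *hollow* if its diagonal is zero, and $A^\circ$ is $A$ with its diagonal set to zero. The symbol $\lesssim$ hides an absolute constant.

Let $W$ be the Gram matrix of $N-1$ independent $\mathcal N(0,I_d)$ vectors, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put
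$$\Lambda_k=\mathbb E\sum_{i\le k}(\lambda_i-d),\qquad \sigma^2=2k\Big(1-\frac kN\Big),\qquad \eta=\frac{\Delta\Lambda_k}{d\,\sigma},\qquad \eta_0=\frac{N\Delta}{\sqrt{2d}}.$$

## 3 TESTING ON UNSUPERVISED FEATURES

### 3.1 The Two-step Test

#### 3.1.1 Training Step

An *unsupervised rule* is any measurable procedure that produces a map $\phi:\mathbb R^d\to\mathbb R^k$ from $Z$, $Z'$ and an independent random seed. It may use $\mu_0$, $\Sigma$ and $\Delta$, but not $\mu$ or the labels. Any outside data whose law does not depend on $\mu$ can be included in the seed.

Autoencoders, kernel PCA and self-supervised networks are examples. So is *pooled PCA*, which projects onto the top $k$ eigenvectors of the empirical covariance of $Z_1,\dots,Z_N$.

#### 3.1.2 Test Statistic

Let $D$ be the difference between the two group means of $\phi(Z_i)$. Let $\hat\Sigma$ be the empirical covariance of all $N$ feature vectors, with divisor $N-1$ and eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. The Deep Maximum Mean Discrepancy (DMMD) and DFDA statistics of Kirchler et al. are
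$$S=\frac{nm}N|D|^2,\qquad T=\frac{nm}N D^\top(\hat\Sigma+\rho I)^{-1}D .$$
We take $\rho=0$, with a pseudo-inverse if necessary. A positive ridge only decreases $T$, so Theorem 3.2 covers it too.

DMMD rejects above the $(1-\alpha)$-quantile of $\sum_i\hat\lambda_i\xi_i^2$, where the $\xi_i$ are independent standard normals. DFDA rejects above a deterministic critical value
$$k+(z_\alpha+o(1))\,\sigma .$$
For $k=o(N)$, the $\chi^2_k$ quantile used by Kirchler et al. has this form. For $k\asymp N$, that quantile is larger than necessary. By Lemma A.2(iii) with $K=0$, the critical value above controls the asymptotic type-1 error rate for every unsupervised rule.

Our benchmark for $\Sigma=I$ is the *unreduced test*, which computes $S$ from all $d$ coordinates and compares it with a $\chi^2_d$ quantile. Its statistic is noncentral chi-square with noncentrality $(4nm/N)|\mu|^2$. Its power at $|\mu|^2=\Delta$ is therefore $\Phi(\eta_0-z_\alpha)+o(1)$.

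### 3.2 Power of Pooled PCA

**Theorem 3.1.** *Assume (1), $\Sigma=I$ and $|\mu|^2=\Delta$. The power of DFDA after pooled PCA is nondecreasing in $\Delta$ and equals*
$$\Phi(\eta-z_\alpha)+o(1).$$

*(i) If $k=o(N)$, then $\eta\sim\Delta\sqrt{k/2}\,\big(N/d+2\sqrt{N/d}\big)$.*

*(ii) If $d/N\to\infty$ and $k/N\to\kappa\in(0,1)$, then $\eta\sim e(\kappa)\,\eta_0$, where*
$$e(\kappa)=\frac{(4-x_\kappa^2)^{3/2}}{6\pi\sqrt{\kappa(1-\kappa)}}$$
*and $x_\kappa$ is the upper $\kappa$-quantile of the semicircle law on $[-2,2]$. The unique maximum of $e$ is $e(1/2)=8/(3\pi)$.*

*Sketch of proof (full proof in Appendix A.4).* Up to a negligible error, $T=t^\top Pt$, where $P$ projects $\mathbb R^N$ onto the span of the centered features. Put a Gaussian prior on $\mu$. Given the unlabelled data, $t^\top Pt$ is asymptotically normal with its null variance, and its mean is shifted by about $(\Delta/d)\operatorname{tr}P(ZZ^\top-dI)$. Pooled PCA maximizes this trace. Monotonicity in $|\mu|$ then removes the prior. ∎

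A uniformly random projection retains a fraction of about $k/d$ of the signal and yields only the term $N/d$ in (i). Fitting the projection on the test sample thus multiplies the effective signal by $1+2\sqrt{d/N}$.

### 3.3 Lower Bound for All Unsupervised Rules

**Theorem 3.2.** *Assume (1), $N'\Delta^2=o(d)$, and one of the following:*

*(i) $k=o(N)$;*

*(ii) $\limsup\eta<z_\alpha$.*

*Then, for every $\Sigma$ and every unsupervised rule,*
$$\inf_{\mu^\top\Sigma^{-1}\mu\ge\Delta}\Pr(\text{DFDA rejects})\le\Phi(\eta-z_\alpha)+o(1).$$
*Pooled PCA of the whitened observations $\Sigma^{-1/2}Z_i$ attains this bound.*

*Under (i), the bound also holds for DMMD on the $k$ features, provided that $0<\hat\lambda_1^2\le\epsilon_N\sum_i\hat\lambda_i^2$ for a deterministic sequence $\epsilon_N\to0$.*

*Sketch of proof (full proof in Appendix A.5).* The conditional normal approximation holds for any matrix chosen from the unlabelled data. A concentration argument shows that the auxiliary sample has a negligible effect on the conditional covariance of the test labels. No rule can therefore shift the mean further than PCA does.

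A nonlinear rule can lower the variance, by concentrating its features on a few observations. A Gaussian comparison shows that the shift then falls at least as fast as the standard deviation. ∎

A standard spectral argument gives a converse to the restriction on $N'$.

**Theorem 3.3.** *Assume (1), $N'\Delta^2/d\to\infty$ and $N\Delta/\sqrt k\to\infty$. Then DFDA on $k$ principal components of the whitened auxiliary sample has power tending to one, uniformly over $\mu^\top\Sigma^{-1}\mu\ge\Delta$.*

If $k=o(\min(N,d))$ and $\eta\asymp1$, the last hypothesis holds automatically. Unlabelled pretraining then has no first-order effect on the best worst-case power when $N'\ll d/\Delta^2$, and it gives full power when $N'\gg d/\Delta^2$. For $d\ge N$, this transition occurs at $N'\asymp Nk$.

### 3.4 Discussion

**Number of components.** Let $\Sigma=I$ and $d/N\to\infty$. Suppose that the unreduced test reaches a fixed power in $(\alpha,1)$ with $N_0$ observations. Solving $\eta=N_0\Delta/\sqrt{2d}$ gives the sample size that DFDA needs for the same power.

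| Components $k$ | Sample size $N$ |
|---|---|
| $k\to\infty$, $k=o(N)$ | $\sim N_0^2/(4k)$ |
| $\sqrt{N/2}$, as in Kirchler et al. | $\sim N_0^{4/3}/2$ |
| $N/2$ | $\sim(3\pi/8)N_0\approx1.18\,N_0$ |

Suppose also that $N'=o(N_0^2)$. By Theorem 3.2(i), no unsupervised rule improves the first two rows in the worst case. By Theorem 3.2(ii), for target powers up to $1/2$, no unsupervised rule satisfying (1) improves the constant $3\pi/8$.

**Scope.** The lower bound is a worst case over the direction of $\mu$. PCA can do much better when $\mu$ is aligned with directions of large variance. We do not treat supervised features, bounded $k$, permutation calibration or the window $N'\asymp d/\Delta^2$. For $k\asymp N$, we prove optimality of PCA only where its limiting power is below $1/2$.

## 4 RELATED WORK

**Tests on Principal Components.** Läuter (1996) and Läuter et al. (1998) showed that scores derived from the total scatter matrix, including principal components, give exact tests for Gaussian data. We use the same rotational symmetry. Lopes et al. (2011) derived the power of Hotelling's test after a projection that is independent of the data, and also arrived at about $N/2$ dimensions. Unreduced tests were analyzed by Bai and Saranadasa (1996) and Chen and Qin (2010). The preprint arXiv:2612.45183 studies power after *removing* leading components. We know of no earlier power formula for a growing number of pooled components at all ratios $d/N$.

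**Learned Representations.** Biggs et al. (2023) select kernels from pooled unlabelled data without splitting, and Lee et al. (2026) use additional unlabelled observations in a kernel test. Kim et al. (2021) and Gerber et al. (2023) prove rate optimality for tests built on supervised classifiers. To our knowledge, no earlier result bounds the power of all unsupervised representations of a given dimension.

**Spiked Matrices and Mixtures.** The scale $d/\Delta^2$ is the familiar threshold for spiked covariance matrices and clustering (Baik et al., 2005; Banks et al., 2018). Closest to Theorem 3.1, Bloemendal et al. (2016) showed that individual principal components are biased towards a spike even below that threshold. This bias is the phenomenon behind the term $2\sqrt{N/d}$. Our proof does not use their estimates.

**Spin Systems.** It is standard that a Gaussian prior turns the posterior of mixture labels into an Ising model. We use the Poincaré inequality of Eldan et al. (2022), and a log-concave auxiliary variable as in Bauerschmidt and Bodineau (2019). Variance bounds up to constants for Ising polynomials are known (Gheissari et al., 2018). Lemma A.2 supplies the leading constant that we need.

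## A PROOF OF THEOREMS

Whitening and translation preserve the class of unsupervised rules, so we take $\Sigma=I$ and $\mu_0=0$. Then
$$Z=G+t\mu^\top,\qquad Z'=G'+t'\mu^\top,$$
with standard Gaussian matrices $G$ and $G'$. Set
$$\tau=\Delta/d,\qquad M=N+N',\qquad b=N+2\sqrt{Nd},\qquad r=2(\sqrt N+\sqrt d).$$
Note that $r\sqrt N\le2b$. We pass to subsequences freely.

### A.1 Preliminaries

We use the following published results.

**(F1)** (See Davidson and Szarek, 2001.) An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$. With probability at least $1-2e^{-x^2/2}$, the $\min(N,d)$ singular values of $G$ lie in
$$\big[\,|\sqrt d-\sqrt N|-x,\ \sqrt d+\sqrt N+x\,\big].$$
For a set $\mathcal T$ of unit vectors and $g\sim\mathcal N(0,I_N)$, the Chevet–Gordon inequality states that
$$\mathbb E\sup_{f\in\mathcal T}|G^\top f|\le\sqrt d+\mathbb E\sup_{f\in\mathcal T}g^\top f .$$

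**(F2)** (Marchenko and Pastur, 1967; Bai and Yin, 1988.) If $N/d\to\gamma<\infty$, the spectral distribution of $(W-dI)/\sqrt{Nd}$ converges in probability to a law with mean zero, variance one and right endpoint $2+\sqrt\gamma$. For $\gamma=0$ this is the semicircle law.

**(F3)** Let $\theta$ have density proportional to $e^{-V}$, with $\nabla^2V$ bounded and $\nabla^2V\succeq I/c$. Then $\operatorname{Var}f\le c\,\mathbb E|\nabla f|^2$ (Brascamp and Lieb, 1976). Also $\operatorname{Cov}\theta\succeq(\mathbb E\nabla^2V)^{-1}$, by the Cramér–Rao inequality.

**(F4)** (Eldan et al., 2022.) Let a sign vector $t$ have law proportional to $e^{t^\top Jt/2}$, with $0\preceq J\prec I$. Then
$$(1-\|J\|)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}(f\mid t_{-i}).$$

**Lemma A.1.** *We have $\Lambda_k\asymp kb$, and $\Lambda_k\sim kb$ if $k=o(N)$. Statements (i) and (ii) of Theorem 3.1 hold.*

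*Proof.* By (F1), $\|W-dI\|/b$ has bounded second moment, and $\lambda_1-d\le(1+o_p(1))b$. Assume $N/d\to\gamma\in[0,\infty]$ and $k/N\to\kappa<1$.

If $\gamma=\infty$, all $d$ nonzero eigenvalues are $(1+o_p(1))N$. Since $k\le d$, this gives $\Lambda_k\sim kN\sim kb$.

If $\gamma<\infty$ and $\kappa>0$, then $\Lambda_k/(k\sqrt{Nd})$ tends to the mean of the upper $\kappa$-fraction of the law in (F2). This mean is positive, because the law is centered and nondegenerate. If $\kappa=0$, then (F2) and the bound on $\lambda_1$ give the limit $2+\sqrt\gamma=\lim b/\sqrt{Nd}$. This proves the first two claims and (i).

The formula in (ii) follows from
$$\int_x^2\frac{y\sqrt{4-y^2}}{2\pi}\,dy=\frac{(4-x^2)^{3/2}}{6\pi}.$$
To maximize it, put $s=|x_\kappa|/2$ and $w=|1-2\kappa|=\frac{4s}\pi\int_0^1\sqrt{1-s^2y^2}\,dy$. Then
$$e(\kappa)^2=\Big(\frac8{3\pi}\Big)^2\frac{(1-s^2)^3}{1-w^2}.$$
The function $1-w^2-(1-s^2)^3$ vanishes at $s=0$ and $s=1$. Its derivative has the sign of
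$$6-\frac{32}{\pi^2(1-s^2)}\int_0^1\sqrt{\frac{1-s^2y^2}{1-s^2}}\,dy,$$
which decreases from a positive value to $-\infty$. The function is therefore positive on $(0,1)$. ∎

### A.2 Quadratic Forms in Weakly Coupled Signs

For hollow $K$, let $\mathbb E_K$ refer to the law on sign vectors proportional to $e^{t^\top Kt/2}$. Put $\mathsf C(K)=\mathbb E_K\,tt^\top$.

**Lemma A.2.** *Let $\epsilon\le1/4$. The following hold in every dimension, with absolute constants.*

*(i) If $B$ is hollow and $\|K\|\le\epsilon$, then $\operatorname{Var}_K(t^\top Bt)=2\|B\|_F^2\,(1+O(\epsilon))$.*

*(ii) On $\{\|K\|\le\epsilon\}$, the map $K\mapsto\mathsf C(K)-I-K$ is $O(\epsilon)$-Lipschitz in Frobenius norm.*

*(iii) If $B$ is hollow, $\|K\|+\|B\|\to0$ and $\|B\|_F=O(1)$, then the Lévy distance between the law of $t^\top Bt-\mathbb E_K\,t^\top Bt$ and $\mathcal N(0,2\|B\|_F^2)$ tends to zero.*

*Proof.* (i) Let $\partial_if=(f|_{t_i=1}-f|_{t_i=-1})/2$. Applying (F4) to $J=K+\epsilon I$ gives
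$$\operatorname{Var}f\le2\sum_i\mathbb E(\partial_if)^2. \tag{2}$$
Odd functions have mean zero. Applying (2) to $a^\top t$ and then to its square gives $\|a^\top t\|_{L^4}\lesssim|a|$.

Put $h_i=\tanh((Kt)_i)=\mathbb E[t_i\mid t_{-i}]$. The rows of $K$ have length at most $\epsilon$, so $\|h_i\|_{L^4}\lesssim\epsilon$. For any $f$, and any $g$ not depending on $t_i$,
$$\mathbb E[fg\,(t_i-h_i)]=\mathbb E[(1-h_i^2)\,g\,\partial_if]. \tag{3}$$

Let $L_{ij}=\partial_jh_i$. Since $|\tanh''|\le1$,
$$|L_{ij}-(1-h_i^2)K_{ij}|\le2K_{ij}^2 .$$
The error matrix has absolute row and column sums at most $2\epsilon^2$. Hence $\|L\|\le\epsilon+2\epsilon^2\le2\epsilon$, and (2) gives $\mathbb E(a^\top h)^2\lesssim\epsilon^2|a|^2$. By (3),
$$\mathbb E(a^\top t)^2=\sum_ia_i^2\,\mathbb E(1-h_i^2)+\mathbb E(a^\top t)(a^\top h)=(1+O(\epsilon))|a|^2. \tag{4}$$

Now write $Q=t^\top Bt=\sum_i(t_i-h_i)(Bt)_i+h^\top Bt$. Since $\partial_iQ=2(Bt)_i$, (3) gives
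$$\operatorname{Var}Q=2\sum_i\mathbb E\big[(1-h_i^2)(Bt)_i^2\big]+\operatorname{Cov}(Q,h^\top Bt).$$
By (4) and the fourth-moment bounds, the first term is $2\|B\|_F^2(1+O(\epsilon))$. For the second, the discrete product rule gives
$$\partial_j(h^\top Bt)=(Bh)_j+(L^\top Bt)_j-2t_j\sum_iL_{ij}B_{ij}.$$
Each of these three vectors has expected squared length $O(\epsilon^2)\|B\|_F^2$. Thus (2) yields $\operatorname{Var}(h^\top Bt)\lesssim\epsilon^2\|B\|_F^2$. It also yields $\operatorname{Var}Q\lesssim\|B\|_F^2$, and Cauchy–Schwarz finishes (i).

(ii) On the space of hollow matrices, the derivative of $\mathsf C$ is self-adjoint, with quadratic form $B\mapsto\frac12\operatorname{Var}_K(t^\top Bt)$. By (i), it differs from the identity by $O(\epsilon)$. The domain is convex, which proves (ii).

(iii) The cumulant generating function of $Q$ has second derivative $\operatorname{Var}_{K+2xB}Q$ at $x$. By (i), this is $2\|B\|_F^2+o(1)$, uniformly for bounded $x$. ∎

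### A.3 The Labels Given the Unlabelled Data

Call a random $N\times N$ matrix $A$ *admissible* if it is a function of $Z$, $Z'$ and the seed, and
$$A\succeq0,\qquad \operatorname{rank}A\le k,\qquad \|A\|_F^2=k,\qquad \|A\|=o(\sqrt k)\ \text{uniformly}.$$
These conditions imply $\operatorname{tr}A\le k$. Projections of rank $k$ satisfy them. Define
$$\zeta(A)=\frac\tau\sigma\operatorname{tr}A(GG^\top-dI),\qquad v(A)=\frac{2\|A^\circ\|_F^2}{\sigma^2}.$$

**Proposition A.3.** *Let $\mu\sim\mathcal N(0,\tau I_d)$, $\eta=O(1)$ and $N'\Delta^2=o(d)$. Let $A$ be admissible. Then the conditional law of $(t^\top At-\operatorname{tr}A)/\sigma$ given $(Z,Z',A)$ is at Lévy distance $o_p(1)$ from $\mathcal N(\zeta(A),v(A))$.*

*Proof.* Lemma A.1 gives
$$\tau b=O(k^{-1/2}). \tag{5}$$
In particular, $\tau N\to0$ and $N\Delta^2/d\to0$, so $M\Delta^2=o(d)$. Expanding $ZZ^\top$ shows that
$$\tau\|ZZ^\top-GG^\top\|_F=O_p\big(\tau N(\sqrt\Delta+\Delta)\big)=o_p(1). \tag{6}$$

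Fix $Z'$, and let $X$ be a possible value of the test matrix. Let $\bar X$ be $X$ stacked on $Z'$. Write $\theta$ for the posterior copy of $\mu$ and $\bar t$ for all $M$ labels. Their posterior density is proportional to
$$\exp\big(-\tfrac12(\tau^{-1}+M)|\theta|^2+\bar t^\top\bar X\theta\big). \tag{7}$$
Let $C(X)$ be the posterior mean of $tt^\top$ for the $N$ test labels, and put
$$R(X)=C(X)-I-\tau(XX^\top)^\circ .$$
This matrix is hollow. For every diagonal sign matrix $E$, we have $R(EX)=ER(X)E$.

We first construct a set $\mathcal G$ of test matrices that depends only on $Z'$ and is invariant under every such $E$. It has three properties, of which (b) and (c) hold at deterministic rates outside a set of $Z'$ of vanishing probability.

- **(a)** With probability tending to one, $G$ and $Z$ lie in $\mathcal G$. Moreover, $\|R(Z)-R(G)\|_F=o_p(1)$.
- **(b)** $R$ is $o(\tau r)$-Lipschitz on $\mathcal G$ in Frobenius norm.
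- **(c)** Uniformly over $X\in\mathcal G$, the conclusion of Lemma A.2(iii) holds for the posterior law of $t$.

It suffices to treat the cases $\inf\Delta>0$ and $\Delta\to0$.

**1. Construction when $\inf\Delta>0$.** Here $M=o(d)$ and $\tau M\to0$. Integrating $\theta$ out of (7) gives the law of Section A.2, with
$$K(X)=\frac{\tau}{1+\tau M}(\bar X\bar X^\top)^\circ .$$
For $X=G$ or $X=Z$, the stacked matrix has the form $\Gamma+w\mu^\top$. Here $\Gamma$ is $G$ stacked on $G'$, and $w\in\{0,\pm1\}^M$. By (F1) and the expansion used in (6),
$$\tau\|\Gamma\Gamma^\top-dI\|=O_p(\tau\sqrt{Md})=o_p(1),$$
$$\tau\|\bar X\bar X^\top-\Gamma\Gamma^\top\|_F=O_p(M\Delta^2/d)=o_p(1).$$
Also $\|\bar X\|=(1+o_p(1))\sqrt d$. Consequently $\|K(G)\|$, $\|K(Z)\|$ and $\|K(Z)-K(G)\|_F$ are all $o_p(1)$.

Take $\mathcal G=\{X:\|\bar X\|\le r,\ \|K(X)\|\le\epsilon\}$, where $\epsilon\to0$ sufficiently slowly. The matrix $R(X)$ is the test block of $\mathsf C(K)-I-(1+\tau M)K$. By Lemma A.2(ii), it is an $o(1)$-Lipschitz function of $K(X)$. This proves (a). It also proves (b), since $K$ is $2\tau r$-Lipschitz on $\mathcal G$. Property (c) is Lemma A.2(iii), with $B$ padded by zeros.

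**2. Construction when $\Delta\to0$.** Take $\mathcal G=\{X:\|X\|\le r\}$. It contains $G$ and $Z$ with probability tending to one. Put $\delta=\tau r^2$, which tends to zero.

*The posterior of $\theta$.* By (F1),
$$\tau\|Z'^\top Z'-N'I\|=O_p\big(\tau(d+\sqrt{Md}+M\Delta)\big)=o_p(1). \tag{8}$$
Next, split the rows of $Z'$ according to whether $|Z_i'|^2\le4d$. Gaussian tails give $\sum_i|Z_i'|^4\,1\{|Z_i'|^2>4d\}=o_p(M)$, so
$$\tau^2\Big\|\sum_i|Z_i'|^2Z_i'Z_i'^\top\Big\|\le4\tau^2d\,\|Z'\|^2+o_p(\tau^2M)=o_p(1). \tag{9}$$
Fix $Z'$ for which (8) and (9) are below a suitable deterministic null sequence. For the rest of this step, expectations are under the posterior for some $X\in\mathcal G$.

Summing out the labels in (7) gives the even potential
$$V(\theta)=\tfrac12(\tau^{-1}+M)|\theta|^2-\sum_{i\le M}\log\cosh(\bar X_i^\top\theta).$$
By (8), $\delta\to0$ and $\tanh^2x\le x^2$,
$$\frac{1-o(1)}\tau I\preceq\nabla^2V\preceq\frac{1+o(1)}\tau I+\sum_i(Z_i'^\top\theta)^2Z_i'Z_i'^\top .$$
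By (F3), the left inequality gives a Poincaré constant $(1+o(1))\tau$. In particular, $\mathbb E(Z_i'^\top\theta)^2\le2\tau|Z_i'|^2$. Then (9) gives $\mathbb E\nabla^2V\preceq(1+o(1))\tau^{-1}I$. Both parts of (F3) now yield
$$\|\operatorname{Cov}\theta-\tau I\|=o(\tau). \tag{10}$$

Given $\theta$, the test labels are independent, with mean vector $h=\tanh(X\theta)$. This function of $\theta$ is odd and $r$-Lipschitz. The Poincaré inequality, applied to a function and then to its square, gives
$$\|a^\top h\|_{L^4}\lesssim\sqrt\delta\,|a|,\qquad \|a^\top\theta\|_{L^4}\lesssim\sqrt\tau\,|a|. \tag{11}$$

Let $B$ be hollow and $U\in\mathbb R^{N\times d}$, both of Frobenius norm one. Write $H=\operatorname{diag}(h_i^2)$. The functions $h^\top Bh$, $h^\top U\theta$ and $a^\top(h-X\theta)$ have the gradients
$$2X^\top(I-H)Bh,\qquad U^\top h+X^\top(I-H)U\theta,\qquad -X^\top Ha .$$
The Poincaré inequality and (11) therefore give
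$$\operatorname{Var}(h^\top Bh)\lesssim\delta^2,\qquad \operatorname{Var}(h^\top U\theta)\lesssim\tau\delta,\qquad \mathbb E|B(h-X\theta)|^2\lesssim\delta^2. \tag{12}$$

*Properties (a) and (b).* We have $\operatorname{tr}BC(X)=\mathbb E\,h^\top Bh$. Its derivative in $X$ in the direction $U$ is
$$2\,\mathbb E\,h^\top B(I-H)U\theta+\operatorname{Cov}(h^\top Bh,\ h^\top U\theta).$$
By (12), the covariance is $O(\delta\sqrt\tau)$. Deleting $H$ changes the first term by at most
$$2\sum_i\|(Bh)_i\|_{L^2}\,\|h_i\|_{L^4}\,\|(U\theta)_i\|_{L^4}\lesssim\delta\sqrt\tau .$$
Replacing $h$ by $X\theta$ then costs $O(\delta\sqrt\tau)$, again by (12).

The nuclear norm of $X^\top BU$ is at most $r$, and $\delta\sqrt\tau=\sqrt\delta\,\tau r$. By (10), the derivative is thus $2\tau\operatorname{tr}(X^\top BU)+o(\tau r)$. The main term is the derivative of $\tau\operatorname{tr}BXX^\top$. Since $\mathcal G$ is convex, (b) follows. Property (a) follows from (b), (5) and $\|Z-G\|_F=o_p(\sqrt N)$.

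*Property (c).* Given $\theta$, couple each $t_i$ to a fair sign $\varepsilon_i$, independently over $i$, so that they differ with probability $|h_i|/2$. With $y=t-h$,
$$t^\top Bt=h^\top Bh+2h^\top By+(y-\varepsilon)^\top B(y+\varepsilon)+\varepsilon^\top B\varepsilon .$$
The first term has mean $\mathbb E\,t^\top Bt$ and variance $O(\delta^2)$. The second has second moment $O(\delta)$. Given $\theta$, the pairs $(y_i,\varepsilon_i)$ are independent and centered, so the third has second moment at most $16\sum_{ij}B_{ij}^2\,\mathbb E|h_i|=O(\sqrt\delta)$. Lemma A.2(iii) with $K=0$ applies to the last term. These estimates scale with $\|B\|_F$, which proves (c).

**3. The remainder is small in operator norm.** Condition on $Z'$, which is independent of $G$. By Kirszbraun's theorem, $R|_{\mathcal G}$ extends to a map $\hat R$ from all $N\times d$ matrices to hollow matrices, with the same Lipschitz constant $\ell=o(\tau r)$.

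Let $\tilde R(X)$ be the average of $E\hat R(EX)E$ over all diagonal sign matrices $E$. This map is $\ell$-Lipschitz and agrees with $R$ on $\mathcal G$. Its mean at $G$ is hollow and invariant under conjugation by every $E$, so the mean is zero.

Apply (F1) to $f^\top\tilde R(G)f$ for each $f$ in a $1/4$-net of the unit sphere with at most $9^N$ points. Together with (a), this gives
$$\|R(G)\|=O_p(\ell\sqrt N)=o_p(\tau b).$$
By (a) and (5), it follows that
$$|\operatorname{tr}AR(Z)|\le k\|R(G)\|+\sqrt k\,\|R(Z)-R(G)\|_F=o_p(\sqrt k).$$

**4. Conclusion.** The conditional mean of $t^\top At-\operatorname{tr}A=t^\top A^\circ t$ is therefore
$$\tau\operatorname{tr}A(ZZ^\top)^\circ+o_p(\sqrt k).$$
By (6), we may replace $Z$ by $G$. Also
$$\max_i\big||G_i|^2-d\big|=O_p\big(\sqrt{d\log N}+\log N\big)=o_p(b).$$
By (5), we may thus replace $(GG^\top)^\circ$ by $GG^\top-dI$. The conditional mean is $\sigma(\zeta(A)+o_p(1))$. Now apply (c) with $B=A^\circ/\sigma$. ∎

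### A.4 Power of Pooled PCA

*Proof of Theorem 3.1.* Parts (i) and (ii) are in Lemma A.1. We prove the power formula in four steps.

**1. The statistic as a quadratic form.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $u=\Pi t/|\Pi t|$. The event that a group is empty has vanishing probability, and on it we do not reject. For any feature matrix $F$ with rows $\phi(Z_i)$, we have $\sqrt{nm/N}\,D=F^\top u$. Hence
$$T=(N-1)\,u^\top Pu,$$
where $P$ projects onto the column space of $\Pi F$. Since $|\Pi t|^2=N-O_p(1)$, every admissible $A$ with $A\mathbf 1=0$ satisfies
$$(N-1)\,u^\top Au=t^\top At+o_p(\sigma). \tag{13}$$
For a projection of rank $k$, we have $\|P^\circ\|_F^2=k-\sum_iP_{ii}^2\le k-k^2/N$. Thus $v(P)\le1$.

**2. The mean.** Suppose $\eta=O(1)$, and draw $\mu$ from the prior of Proposition A.3. Consider projections $P$ of rank $k$ with $P\mathbf 1=0$. By Ky Fan's principle, $\max_P\operatorname{tr}PGG^\top$ has the law of $\sum_{i\le k}\lambda_i$. Its square root is 1-Lipschitz in $G$, so it deviates from its mean by $O_p(r\sqrt k)$. Therefore
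$$\max_P\zeta(P)=\eta+o_p(1). \tag{14}$$
Pooled PCA maximizes $\operatorname{tr}PZZ^\top$ over the same projections. By (6), it satisfies $\zeta(P)=\eta+o_p(1)$.

**3. The variance.** Given $(t,\mu)$, the law of the PCA projection $P$ is invariant under rotations that fix $\mathbf 1$ and $t$. For a uniform unit vector $\omega$ in $\{\mathbf 1,t\}^\perp$, independent of $P$,
$$\mathbb E|P\omega|^4\le\frac{k^2+2k}{N(N-2)}.$$
The component of the basis vector $e_i$ in $\operatorname{span}(\mathbf 1,t)$ has squared length $1/n$ or $1/m$, according to its group. Since $P_{ii}=|Pe_i|^2$, Minkowski's inequality gives
$$\Big(\mathbb E\Big[\sum_iP_{ii}^2\,\Big|\,t,\mu\Big]\Big)^{1/4}\le\Big(\frac{k^2+2k}{N-2}\Big)^{1/4}+\Big(\frac1n+\frac1m\Big)^{1/4}.$$
The right side is $(1+o_p(1))(k^2/N)^{1/4}$. As $\sum_iP_{ii}^2\ge k^2/N$ always, $v(P)\to1$ in probability. By Proposition A.3 and (13), the power averaged over the prior is $\Phi(\eta-z_\alpha)+o(1)$.

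**4. Removing the prior.** Fix $t$ and $\mu$. Express $\Pi Z$ in an orthonormal basis of $\mathbf 1^\perp$ that starts with $u$. Its first row is $y\sim\mathcal N(2\sqrt{nm/N}\,\mu,I)$, and its other rows are independent standard Gaussian vectors. By rotational invariance, we may replace $y$ by $e^xw$, where $e^x=|y|$ and $w$ is a fixed unit vector. Call the resulting matrix $Y_x$, and put
$$\psi(x)=\sum_{i\le k}\log\lambda_i(Y_xY_x^\top)=\max_{O^\top O=I_k}\log\det(O^\top Y_x^\top Y_xO).$$
Each determinant has the form $c_1+c_2e^{2x}$ with $c_1,c_2\ge0$, so $\psi$ is convex. At each fixed $x$, eigenvalues $k$ and $k+1$ are almost surely distinct, and differentiating the eigenvalues gives $\psi'(x)=2T/(N-1)$.

The rejection probability is therefore nondecreasing in $|y|$. Hence the conditional power is a nondecreasing function of the noncentrality $(4nm/N)|\mu|^2$ alone.

Now fix $\epsilon\in(0,1)$ and use the priors with parameters $(1\pm\epsilon)\Delta$. As $d\to\infty$, they concentrate on $|\mu|^2>\Delta$ and $|\mu|^2<\Delta$, respectively. The power at $|\mu|^2=\Delta$ thus lies between the values $\Phi((1\pm\epsilon)\eta-z_\alpha)+o(1)$. Let $\epsilon\to0$. The case $\eta\to\infty$ follows by monotonicity. ∎

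### A.5 Proof of the Lower Bound

*Proof of Theorem 3.2.* Attainment follows from Theorem 3.1. For the bound, we may assume $\eta=O(1)$.

**1. Reduction to admissible matrices.** The Gaussian prior with parameter $(1+d^{-1/4})\Delta$ gives probability $1-o(1)$ to $|\mu|^2\ge\Delta$, and it changes $\eta$ by $o(1)$. It therefore suffices to bound the average power in the setting of Proposition A.3.

For DFDA, enlarge $P$ within $\mathbf 1^\perp$ to a projection $A$ of rank exactly $k$. This can only increase the statistic.

For DMMD, we have $S=(N-1)u^\top Au$ with $A=\Pi FF^\top\Pi/(N-1)$, which has the same nonzero eigenvalues as $\hat\Sigma$. Rescale the features so that $\|A\|_F^2=k$. Then $A$ is admissible. By Lyapunov's theorem and $k=o(N)$, the critical value is $\operatorname{tr}A+(z_\alpha+o(1))\sigma$.

In both cases, (13) and Proposition A.3 bound the average power by
$$\Pr\big(\zeta(A)+\sqrt{v(A)}\,\xi>z_\alpha-o(1)\big)+o(1), \tag{15}$$
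where $\xi$ is an independent standard normal and $v(A)\le1+o(1)$.

**2. Case (ii).** By (14), $\zeta(A)\le\eta+o_p(1)$. The difference $z_\alpha-\eta$ is eventually positive and bounded away from zero. The event in (15) therefore implies $\xi>z_\alpha-\eta-o_p(1)$, which proves the claim.

**3. Case (i).** We show that
$$\zeta(A)\le\eta\sqrt{v(A)}+o_p(1). \tag{16}$$
Choose $j$ with $k=o(j)$ and $j=o(N)$. For $f\in\mathbb R^N$, let $\beta(f)$ be the sum of the $j$ largest values of $f_i^2$. If $|f|=1$ and $\beta(f)\ge\beta_0$, then
$$g^\top f\le\sqrt{\beta(g)}+\sqrt{1-\beta_0}\,|g| .$$
For standard Gaussian $g$, truncating the coordinates shows that $\mathbb E\beta(g)=o(N)$. Apply the Chevet–Gordon inequality and Gaussian concentration for each $\beta_0$ in an arbitrarily fine fixed grid. Uniformly over unit vectors $f$, this gives
$$|G^\top f|\le\sqrt d+\sqrt N\big(\sqrt{1-\beta(f)}+o_p(1)\big).$$
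Squaring yields
$$f^\top(GG^\top-dI)f\le b\big(\sqrt{1-\beta(f)}+o_p(1)\big). \tag{17}$$

Write $A=\sum_{l\le k}a_lf_lf_l^\top$, with orthonormal $f_l$, $a_l\ge0$ and $\sum_la_l^2=k$. Let $\mathcal I$ index the $j$ largest diagonal entries of $A$. All other diagonal entries are at most $k/j$, so
$$\sum_la_l^2\beta(f_l)\ge\sum_{i\in\mathcal I}(A^2)_{ii}\ge\sum_{i\in\mathcal I}A_{ii}^2\ge\sum_iA_{ii}^2-\frac{k^2}j .$$
By (17) and Cauchy–Schwarz,
$$\operatorname{tr}A(GG^\top-dI)\le b\sqrt k\,\Big(\|A^\circ\|_F^2+\frac{k^2}j\Big)^{1/2}+o_p(kb)=kb\big(\sqrt{v(A)}+o_p(1)\big).$$
Since $\Lambda_k\sim kb$, this proves (16).

The event in (15) now implies $\sqrt{v(A)}\,(\eta+\xi)>z_\alpha-o_p(1)$. As $z_\alpha>0$ and $v(A)\le1+o(1)$, it implies $\eta+\xi>z_\alpha-o_p(1)$. This proves the claim. ∎

### A.6 Large Auxiliary Samples

*Proof of Theorem 3.3.* Increasing $\Delta$ preserves the hypotheses, so it suffices to treat $|\mu|^2=\Delta$. The features are the projections onto the top $k$ right singular vectors of $Z'$, completed to an orthonormal system if necessary. Let $w$ be the first of these vectors. We claim that
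$$(w^\top\mu)^2\ge\tfrac12\min(\Delta,1)$$
with probability tending to one.

If $\Delta$ is bounded, then
$$\|Z'^\top Z'-N'I-N'\mu\mu^\top\|=O_p(d+\sqrt{N'd})=o_p(N'\Delta).$$
Hence $(w^\top\mu)^2=(1-o_p(1))\Delta$.

If $\Delta\to\infty$, then
$$\|Z'\|^2\ge|Z'^\top t'|^2/N'=d+(1+o_p(1))N'\Delta .$$
On the event $|w^\top\mu|\le1$, however,
$$\|Z'\|^2\le\big(\|G'\|+\sqrt{N'}\big)^2\le d+O_p(\sqrt{N'd}+N')=d+o_p(N'\Delta).$$
That event therefore has vanishing probability, which proves the claim.

Given $Z'$, the test features follow the white Gaussian model in dimension $k$, with signal at least $(w^\top\mu)^2$. Apply Theorem 3.1 with $d=k$, where PCA is only a rotation. By Lemma A.1, the resulting value of $\eta$ is at least a constant times $N\min(\Delta,1)/\sqrt k$, which tends to infinity. ∎
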